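\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Lipschitz and H\"older retractions on closed semialgebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projecting is the most accurate way to return to a closed set, but it is
discontinuous in general. This paper determines how accurate and how regular a
retraction onto a semialgebraic set can be. A continuous retraction whose error
is at most a multiple of the distance to the set can always be replaced with a
Lipschitz one, at an arbitrarily small loss in the multiple. Consequently, the
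set is a Lipschitz neighborhood retract if and only if it is linearly locally
contractible. For every compact semialgebraic set, the best order of accuracy
and the best H\"older exponent are the same rational number, and one retraction
attains both. The proofs rest on a version of the Yomdin--Gromov lemma with a
single chart. As an application, a tensor network admits a continuous
quasi-optimal truncation in all dimensions if and only if its graph is a tree.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Intro}
Let $C$ be a closed subset of a Euclidean space $\E$, with distance function
$d_C$ and tubes $C_a := \{y \in \E \mid d_C(y) < a\}$, $a \in (0,\infty]$. A
\emph{neighborhood retraction} onto $C$ is a continuous map $\rho : C_a \to C$
that fixes every point of $C$. A map $\rho : C_a \to C$, continuous or not, is
called a \emph{quasi-projection} with constant $K$ if
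\begin{equation*}
\norm{\rho(y)-y} \le K d_C(y) \quad \text{for all } y \in C_a.
\end{equation*}
Truncated singular value decompositions of matrices and tensors are examples.
Numerical methods use such maps to move from $x \in C$ along a tangent vector
$v$, through $R(x,v) := \rho(x+v)$.

Near a compact smooth submanifold, the projection is smooth, so accuracy and
stability come together \citep{AM}. On singular sets they conflict. \citet{O}
proves that, on a geometrically derivable set, the projection yields a
retraction in the sense of \citet{HU}, but that on the determinantal variety it
jumps along tangent rays, and thus violates the definition of \citet{SU}. This
leaves open whether the defect lies in the projection or in the set. Which sets
have a map that is as accurate as the projection up to a constant and is also
Lipschitz continuous? What can be achieved on the other sets?

Sets with a continuous quasi-projection appear in fixed-point theory as
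$\mathcal{L}$-retracts \citep{BK}. Lipschitz neighborhood retracts are a basic
class in geometric measure theory, and a semialgebraic set need not be one
\citep{DH}. The classical way of constructing a Lipschitz retraction assumes
that Lipschitz spheres in $C$ bound Lipschitz balls with proportional constants
\citep{LS}, which is itself a stability property. A semialgebraic set can be
contracted in a Lipschitz way near each of its points, but on a neighborhood
and with a constant that depend on the point; see \citet{V} and
\citet[Theorem~3.1]{DH}. Continuous semialgebraic maps can be smoothed without
leaving their target \citep{OS,FG,Ca,Pa}, but these results do not bound the
derivatives uniformly over all scales. The lemma of \citet{Y} and \citet{G}
does give uniform bounds, but for many charts that do not fit together into
one map.

This paper shows that, for semialgebraic sets, the only obstruction to a stable
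retraction is topological. It brings four contributions, which to my knowledge
are new. In Section~\ref{sec:Smoothing}, the Yomdin--Gromov charts are
assembled into a single reparametrization close to the identity. This smooths a
semialgebraic map with the estimates of a convolution, without enlarging its
range (Theorem~\ref{thm:Smoothing}). In Section~\ref{sec:Lipschitz}, every
continuous quasi-projection is upgraded to a Lipschitz one with almost the same
constant (Theorem~\ref{thm:Upgrade}), and the Lipschitz neighborhood retracts
are characterized (Theorem~\ref{thm:Characterization}). Both results are false
for general closed sets. In Section~\ref{sec:Best}, every compact semialgebraic
set is proven to have a neighborhood retraction that is optimal both in order
of accuracy and in H\"older exponent (Theorem~\ref{thm:Best}). In
Section~\ref{sec:Tensors}, continuous quasi-projections are proven not to exist
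in general for tensor networks with a cycle or for tensors of bounded border
rank, in contrast with tree networks (Theorem~\ref{thm:Networks} and
Proposition~\ref{prop:BorderRank}).

Section~\ref{sec:Tame} states the known results that are used, and
Section~\ref{sec:Conclusion} concludes. From now on, $n := \dim \E$, the closed
set $C$ is neither empty nor equal to $\E$, $B[x,s]$ denotes a closed ball, and
$k \ge 1$ is an arbitrary fixed integer.

\section{Elements of tame geometry}
\label{sec:Tame}
Section~\ref{subsec:Definable} recalls the topology of definable sets.
Section~\ref{subsec:Param} states the two theorems on which the smoothing rests.
Section~\ref{subsec:Whitney} concerns triangulations of open sets.

\subsection{Definable sets and tame collections}
\label{subsec:Definable}
``Definable'' refers to a fixed o-minimal structure on the real field and may
be read as ``semialgebraic''. The following facts are in
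\citet[Chapters~8 and~9]{vdD}.
\begin{itemize}
\item[(T)] A compact definable set is definably homeomorphic to a finite
simplicial complex, in such a way that finitely many given definable subsets
become unions of open simplices.
\item[(H)] (Hardt triviality.) Given a continuous definable map $p : X \to Y$
and finitely many definable sets $X_i \subseteq X$, there is a finite partition
of $Y$ into definably path-connected definable sets $Y'$, each with a definable
homeomorphism $p^{-1}(Y') \to Y' \times F$ over $Y'$ that maps every
$X_i \cap p^{-1}(Y')$ onto a product $Y' \times F_i$.
\item[(E)] A continuous definable function on a relatively closed definable
subset of a definable set extends continuously and definably to that set. If
$C$ is definable, there is a continuous definable map $\nu : O \to C$ that fixes
$C$, where $O \supseteq C$ is open.
\end{itemize}

A \emph{definable family} consists of the fibers $\{x \mid (t,x) \in A\}$ of one
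definable set $A$. A collection of sets is called \emph{tame} if it is contained
in a finite union of definable families. The term applies to maps through their
graphs and to tuples componentwise. A fixed first-order construction with real
parameters turns tame collections into tame collections. Applying (H) to the
projection onto the parameters, and then (T), gives the following.
\begin{itemize}
\item[(M)] The members of a tame collection of tuples $(X,X_1,\dots,X_j)$, with
$X$ compact and $X_i \subseteq X$, are the images of finitely many triangulated
tuples, called \emph{models}, under a tame collection of homeomorphisms.
\end{itemize}

Let $T_C(x)$ denote the tangent cone to $C$ at $x$, i.e., the set of all $v$
such that $\liminf_{t \to 0^+} d_C(x+tv)/t = 0$. If $C$ is definable, this
quotient is monotone for small $t$. Hence
\begin{equation}
\label{eq:Derivable}
d_C(x+tv) = o(t) \quad \text{for all } v \in T_C(x).
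\end{equation}

\subsection{Smooth parametrizations and connectivity}
\label{subsec:Param}
A map on a simplex or a cube is said to be $C^k$ if it has a $C^k$ extension to
a neighborhood in the affine hull.
\begin{itemize}
\item[(P)] (Yomdin--Gromov lemma.) For every tame and uniformly bounded
collection of nonempty compact sets $X \subseteq \R^m$, there are an integer $N$
and a tame collection of maps $[0,1]^m \to \R^m$, bounded in $C^k$ norm, such
that every $X$ is the union of the images of $N$ of these maps.
\item[(V)] Let $l \ge 1$ and let $p$ be a continuous map from a compact
triangulable space $J$ onto a simplex. If all fibers of $p$ are triangulable and
$(l-1)$-connected, then $J$ is $(l-1)$-connected.
\end{itemize}
Statement (P) is \citet[Corollary~5.2]{PW}, used with $k+1$ derivatives so that
the charts extend to the closed cube. Statement (V) is a special case of the
theorem of \citet{Sm}.

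\subsection{Whitney triangulations}
\label{subsec:Whitney}
A \emph{gauge} on an open set $V \subseteq \E$ is a $1$-Lipschitz function
$\delta : V \to (0,\infty)$ such that $B[y,\delta(y)] \subseteq V$ for all
$y \in V$.
\begin{itemize}
\item[(W)] For every gauge $\delta$, the set $V$ has a locally finite
triangulation whose $n$-simplices $\sigma$ are similar to members of a finite
list and satisfy $c\,\delta(y) \le \diam\sigma \le \delta(y)/2$ for all
$y \in \sigma$. The list and $c > 0$ depend only on $n$.
\end{itemize}
This is the usual Whitney construction. The maximal dyadic cubes
$Q \subseteq V$ with $\diam Q \le \frac12\min_Q\delta$ satisfy
$\diam Q > \frac16\max_Q\delta$, so touching cubes differ by at most one
generation. Their minimal faces are then coned from their centers, in order of
increasing dimension.

\section{Smoothing a definable map within its range}
\label{sec:Smoothing}
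A convolution makes a map into $C$ smooth but moves its values off $C$.
Theorem~\ref{thm:Smoothing} obtains the same estimates by perturbing the
argument of the map instead.

Let $P$ be a fixed compact polyhedron. A collection of continuous maps
$P \to \R^m$ is called \emph{controlled} if it is tame and $P$ has one
rectilinear triangulation on each closed simplex of which all the maps are
$C^k$, with uniformly bounded $C^k$ norms. Control is preserved by finite
unions, by restriction to and gluing along subpolyhedra, and by precomposition
with a fixed piecewise linear map. It is also preserved by postcomposition with
affine maps having bounded coefficients, or with the charts from (P). When $g$
ranges over a collection, a map constructed from $g$ is said to be tame, or
controlled, if the resulting collection is.

Let $\Delta^l := \{\lambda \in [0,1]^{l+1} \mid \sum_i \lambda_i = 1\}$. For a
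simplex $\Delta$, there is a piecewise linear homeomorphism from $\Delta$ onto
$(\partial\Delta \times [0,1]) \cup (\Delta \times \{1\})$ that sends every
$x \in \partial\Delta$ to $(x,0)$. This gives the following rule.
\begin{itemize}
\item[(C)] If a map $\partial\Delta \to X$ is joined by a controlled homotopy in
$X$ to the restriction of a controlled map $\Delta \to X$, then it has a
controlled extension $\Delta \to X$. In particular, every controlled map
$\partial\Delta \to [0,1]^m$ has a controlled extension $\Delta \to [0,1]^m$.
\end{itemize}

Let $\K$ be a locally finite simplicial complex with ordered vertices. For
$\sigma \in \K$, let $v_\sigma$ be its first vertex and
$\iota_\sigma : \Delta^{\dim\sigma} \to \sigma$ be the order-preserving affine
bijection. Given continuous maps $g : |\K| \to \R^m$ and $h : |\K| \to |\K|$
with $h(\sigma) \subseteq \sigma$, define
\begin{equation*}
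g_\sigma := \frac{g \circ \iota_\sigma - g(v_\sigma)}{\diam g(\sigma)},
\qquad
h_\sigma := \iota_\sigma^{-1} \circ h \circ \iota_\sigma,
\end{equation*}
with $g_\sigma := 0$ if $g$ is constant on $\sigma$.

The difficulty in the next lemma is that a point in the image of several charts
has no continuously chosen preimage. The preimages are therefore replaced with
their join, which is highly connected \citep{Mi}. Fiberwise joins were used in
real algebraic geometry, for other purposes, by \citet{GVZ} and \citet{BZ}.

\begin{lem}
\label{lem:Filling}
The following statements hold for every $m$.
\begin{itemize}
\item[$(A_l)$] Let $l \ge 1$. Let $g$ range over a tame and uniformly bounded
collection of continuous maps $\Delta^l \to \R^m$ such that
$g|_{\partial\Delta^l}$ is controlled. Then $g|_{\partial\Delta^l}$ has a
controlled extension $\Delta^l \to g(\Delta^l)$.
\item[$(B_l)$] Let $l \ge 0$. Let $(\K,g)$ range over a collection of pairs as
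above such that $\dim\K \le l$ and the collection of all maps
$g \circ \iota_\sigma$ is tame. Then one can choose for every pair a continuous
map $h : |\K| \to |\K|$, with $h(\sigma) \subseteq \sigma$ for all
$\sigma \in \K$, so that for every $j \le l$ the collection of all maps
$(h_\sigma, g_\sigma \circ h_\sigma)$ with $\dim\sigma = j$ is controlled.
\end{itemize}
\end{lem}

\begin{pf}
Statement $(B_0)$ holds with $h$ the identity. Let $l \ge 1$ and assume
$(B_{l-1})$ for every $m$. Steps~1 to~4 prove $(A_l)$, and Step~5 proves
$(B_l)$.

\emph{Step 1: the join.}
Write $\Delta := \Delta^l$, and let $\mathcal{S}$ be a triangulation of
$\partial\Delta$ on which $g$ is controlled. By (P), $g(\Delta)$ is the union of
the images of tame and $C^k$-bounded charts $\phi_1,\dots,\phi_N$. For
$x \in \Delta$, the set
\begin{equation*}
W_x := \{(j,w) \in \{1,\dots,N\} \times [0,1]^m \mid \phi_j(w) = g(x)\}
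\end{equation*}
is a nonempty compact subset of $\R^{1+m}$. Define
\begin{equation*}
J := \{(x,(\lambda_i,\lambda_i u_i)_{i=0}^l) \mid
x \in \Delta,\ \lambda \in \Delta^l,\ u_i \in W_x\},
\end{equation*}
and let $p : J \to \Delta$ be the first projection. The set $J$ is compact and
tame. The fiber $p^{-1}(x)$ is the join of $l+1$ copies of $W_x$, hence is
$(l-1)$-connected. By (T) and (V), $J_\sigma := p^{-1}(\sigma)$ is
$(l-1)$-connected for every $\sigma \in \mathcal{S} \cup \{\Delta\}$. The
relatively open sets $U_i := \{\lambda_i > 0\}$ cover $J$, and $u_i$ is a
well-defined continuous function on $U_i$.

\emph{Step 2: lifting to the charts.}
Apply (M) to the tuples $(J,(J_\sigma)_\sigma,(U_i)_i)$. In each model, the sets
$J_\sigma$ are $(l-1)$-connected subcomplexes. Extending over the simplices of
$\mathcal{S}$ by increasing dimension, and finally over $\Delta$, thus gives a
map from $\Delta$ to the model that sends every $\sigma \in \mathcal{S}$ into
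$J_\sigma$. By relative simplicial approximation, each extension can be taken
piecewise linear. Fix one such map per model and transport it to $J$. This
yields a tame continuous map $s : \Delta \to J$ such that $q := p \circ s$
satisfies
\begin{equation}
\label{eq:Carrier}
q(\sigma) \subseteq \sigma \quad \text{for all } \sigma \in \mathcal{S}.
\end{equation}
The open cover $(s^{-1}(U_i))_i$ of $\Delta$ depends only on the model. Hence
$\Delta$ has a triangulation $\T$, independent of $g$ and refining $\mathcal{S}$
on the boundary, each simplex of which is mapped by $s$ into some $U_i$. On an
$l$-simplex $\tau \in \T$, write $u_i \circ s = (j_\tau,w_\tau)$ for such an
$i$. Then $j_\tau$ is constant, $w_\tau : \tau \to [0,1]^m$ is continuous and
tame, and
\begin{equation}
\label{eq:Lift}
\phi_{j_\tau} \circ w_\tau = g \circ q \quad \text{on } \tau.
\end{equation}

\emph{Step 3: filling in the charts.}
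Let $P_\tau$ be the projection onto the convex set $\tau$. Apply $(B_{l-1})$ to
the $(l-1)$-skeleton of $\T$ and to the tame and uniformly bounded map
$(q,(w_\tau \circ P_\tau)_\tau)$. This gives a self-map $h$ of that skeleton,
preserving each of its simplices, such that $q \circ h$ and all the maps
$w_\tau \circ h|_{\partial\tau}$ are controlled. By (C), the latter have
controlled extensions $\tilde{w}_\tau : \tau \to [0,1]^m$. By \eqref{eq:Lift},
$\phi_{j_\tau} \circ \tilde{w}_\tau = g \circ q \circ h$ on $\partial\tau$.
Therefore, the maps $\phi_{j_\tau} \circ \tilde{w}_\tau$ glue into a controlled
map $G : \Delta \to g(\Delta)$ that equals $g \circ q \circ h$ on
$\partial\Delta$.

\emph{Step 4: restoring the boundary values.}
By \eqref{eq:Carrier}, $q \circ h$ maps every $\sigma \in \mathcal{S}$ into
itself. As $\sigma$ is convex and $g|_\sigma$ is bounded in $C^k$ norm,
\begin{equation*}
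\partial\Delta \times [0,1] \to g(\Delta) :
(x,t) \mapsto g\big((1-t)x + t\,q(h(x))\big)
\end{equation*}
is a controlled homotopy from $g|_{\partial\Delta}$ to $G|_{\partial\Delta}$.
Thus, (C) gives $(A_l)$.

\emph{Step 5: proof of $(B_l)$.}
Given $(\K,g)$, define $h$ on the $(l-1)$-skeleton by $(B_{l-1})$. Let $\sigma$
be an $l$-simplex. For every facet $\tau$ of $\sigma$, it holds that
$g(\tau) \subseteq g(\sigma)$. So, on the corresponding facet of $\Delta^l$, the
map $(h_\sigma, g_\sigma \circ h_\sigma)$ is obtained from
$(h_\tau, g_\tau \circ h_\tau)$ by affine maps with bounded coefficients. It is
therefore controlled on $\partial\Delta^l$. Extend
$h_\sigma|_{\partial\Delta^l}$ to $\hat{h} : \Delta^l \to \Delta^l$ by coning
from the barycenter, and apply $(A_l)$ to the tame and uniformly bounded map
$(\hat{h}, g_\sigma \circ \hat{h})$. The resulting extension takes its values in
the graph of $g_\sigma$. It thus has the form
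$(h_\sigma, g_\sigma \circ h_\sigma)$, which defines $h$ on $\sigma$.
\hfill$\qed$
\end{pf}

\begin{thm}
\label{thm:Smoothing}
Let $V \subseteq \E$ be open and $g : V \to \R^m$ be continuous and definable.
There exists $L > 0$ with the following property. For every gauge $\delta$ on
$V$, there is a map $h : V \to V$ such that $h$ and $g \circ h$ are $C^k$ and,
for all $y \in V$ and $j \in \{1,\dots,k\}$,
\begin{gather*}
\norm{h(y)-y} \le \delta(y), \qquad \norm{D^j h(y)} \le L\,\delta(y)^{1-j},\\
\norm{D^j(g \circ h)(y)} \le L\,\delta(y)^{-j} \diam g(B[y,\delta(y)]).
\end{gather*}
One constant $L$ serves for all maps $g$ in a tame collection.
\end{thm}

For semialgebraic $g$, the constant thus depends only on $k$, $m$, $n$, and the
number and degrees of the polynomials describing $g$, and not on their
coefficients. The last part of the proof, which removes the corners, is close
to devices used by \citet{OS} and \citet{FG}.

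\begin{pf}
Here, $\lesssim$ hides constants depending only on $k$ and the tame collection.
Let $\K$ be given by (W). As $g$ and $\delta$ vary, the maps
$g \circ \iota_\sigma$ form a tame collection, because $\iota_\sigma$ is affine.
Let $h_0$ be the map given by $(B_n)$, and let $\T$ be the triangulation of
$\Delta^n$ on which control holds. Replace $\T$ with the barycentric subdivision
of the common polyhedral refinement of its images under all permutations of the
vertices of $\Delta^n$. Then $\T$ is invariant under these permutations. Hence
the triangulations $\iota_\sigma(\T)$ agree on common faces and form a
subdivision $\K'$ of $\K$. Its $n$-simplices have finitely many shapes and
diameters comparable to $\delta$. On such a simplex
$\tau \subseteq \sigma \in \K$, the maps $h_0$ and $g \circ h_0$ are $C^k$, and
rescaling gives
\begin{equation}
\label{eq:Piecewise}
\norm{D^j h_0} \lesssim \delta^{1-j}, \quad
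\norm{D^j(g \circ h_0)} \lesssim \delta^{-j}\diam g(\sigma).
\end{equation}

Let $\lambda_v$ be the barycentric coordinate of a vertex $v$ of $\K'$, extended
by zero. Its Lipschitz constant is $\lesssim 1/\delta(v)$. Mollify the indicator
function of $\{\lambda_v \ge 1/(2n+2)\}$ at a small fixed multiple of the scale
$\delta(v)$. This gives a smooth function $\varphi_v \ge 0$ that equals $1$ on
$\{\lambda_v \ge 1/(n+1)\}$, has compact support in $\{\lambda_v > 0\}$, and
satisfies $\norm{D^j\varphi_v} \lesssim \delta(v)^{-j}$. On $V$, it holds that
$\sum_v \varphi_v \ge 1$, and every point lies in at most $n+1$ of the supports.
Thus,
\begin{equation*}
\chi(y) := \frac{\sum_v \varphi_v(y)\,v}{\sum_v \varphi_v(y)}
\end{equation*}
is smooth and $\norm{D^j\chi} \lesssim \delta^{1-j}$ for $1 \le j \le k$.

Let $y \in \tau \subseteq \sigma$ as above. Only vertices $v$ of $\tau$ can have
$y$ in the support of $\varphi_v$. Since the supports are closed and locally
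finite, $\chi$ maps a whole neighborhood of $y$ into $\tau$. Therefore,
$h := h_0 \circ \chi$ and $g \circ h$ are $C^k$ near $y$. The estimates follow
from \eqref{eq:Piecewise}, the chain rule, and
$h(y) \in \sigma \subseteq B[y,\delta(y)]$.
\hfill$\qed$
\end{pf}

\section{Lipschitz retractions on closed definable sets}
\label{sec:Lipschitz}
This section proves that any accuracy reached by a continuous retraction is
almost reached by a stable one. Since Theorem~\ref{thm:Smoothing} applies only
to definable maps, an auxiliary consequence of Hardt triviality is needed first.

\begin{lem}
\label{lem:Lifting}
Let $Y$ be definable, let $Z \subseteq Y \times \E$ be definable and relatively
open, and let $(Y_i)_i$ be a partition given by \textup{(H)} for the projection
$Z \to Y$. Let $\Lambda$ be compact and definable, and let
$H : \Lambda \times [0,1) \to Y$ be continuous and definable, with every path
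$H(\lambda,\cdot)$ contained in a single $Y_i$. Then every continuous definable
map $g : \Lambda \times \{0\} \to \E$ such that $(H,g)$ takes its values in $Z$
extends to a map on $\Lambda \times [0,1)$ with the same properties.
\end{lem}

\begin{pf}
By (T), assume that $\Lambda$ is a simplicial complex and that, for every
simplex $\tau$ with relative interior $\tau^\circ$, the set
$H(\tau^\circ \times [0,1))$ lies in a single $Y_i$. By induction on the
dimension, assume that $g$ is defined on
$A := (\tau \times \{0\}) \cup (\partial\tau \times [0,1))$. By (E), $g|_A$ has
a continuous definable extension $g' : \tau \times [0,1) \to \E$. The set $N$ on
which $(H,g') \in Z$ is definable, relatively open, and contains $A$. Hence
\begin{equation*}
\mu(\lambda) := \sup\{t \in [0,1) \mid \{\lambda\} \times [0,t] \subseteq N\}
\end{equation*}
is definable, positive, lower semicontinuous on $\tau$, and equal to $1$ on
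$\partial\tau$. For $\lambda \in \tau^\circ$ at distance $\epsilon$ from
$\partial\tau$, define
\begin{equation*}
u(\lambda) := \max\Big\{0, \min_{\lambda' \in \tau}
\Big(\mu(\lambda') + \frac{\norm{\lambda'-\lambda}}{\epsilon}\Big)
- \epsilon\Big\},
\end{equation*}
with $u := 0$ if $\tau$ is a vertex. Then $u$ is continuous and definable, and
$0 \le u < \mu$. The minimum is attained within distance $\epsilon$ of
$\lambda$, so $u(\lambda) \to 1$ as $\lambda \to \partial\tau$.

For $(\lambda,t) \in \tau^\circ \times [0,1)$, the point
$\xi := (\lambda,\min\{t,u(\lambda)\})$ lies in $N$. Define $g(\lambda,t)$ by
transporting $g'(\xi)$ from the fiber of $Z$ over $H(\xi)$ to the fiber over
$H(\lambda,t)$, using the trivialization over $Y_i$. This map is continuous and
definable. It equals $g'$ wherever $t \le u(\lambda)$, hence at $t = 0$ and near
every point of $\partial\tau \times [0,1)$. It thus extends $g|_A$ continuously.
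\hfill$\qed$
\end{pf}

For $\theta = 1$, the next theorem turns a continuous quasi-projection into a
Lipschitz one.

\begin{thm}
\label{thm:Upgrade}
Let $C$ be definable and $\theta \in (0,1]$ be rational. Let
$0 < b < a < \infty$ or $b = a = \infty$. Assume that a continuous map
$\rho_0 : C_a \to C$ satisfies $\norm{\rho_0(y)-y} \le K_0 d_C(y)^\theta$ for
all $y \in C_a$. Then, for every $K > K_0$, there exist $L > 0$ and
$\rho : C_b \to C$ such that, for all $y,z \in C_b$,
\begin{align}
\label{eq:Accuracy}
\norm{\rho(y)-y} &\le K d_C(y)^\theta,\\
\label{eq:Holder}
\norm{\rho(y)-\rho(z)} &\le L\max\{\norm{y-z},\norm{y-z}^\theta\}.
\end{align}
Moreover, $\rho$ is $C^k$ on $C_b \setminus C$, where
\begin{equation}
\label{eq:Derivatives}
\norm{D^j\rho(y)} \le L\,d_C(y)^{\theta-j} \quad \text{for } 1 \le j \le k.
\end{equation}
\end{thm}

\begin{pf}
First, $\rho_0$ is replaced with a definable map. Let $K_1 \in (K_0,K)$ and
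$V := C_a \setminus C$. With $\nu$ as in (E), define
\begin{equation}
\label{eq:Z}
Z := \{(y,z) \in V \times O \mid \norm{\nu(z)-y} < K_1 d_C(y)^\theta\}.
\end{equation}
This open definable set contains the graph of $\rho_0|_V$. Let $(Y_i)_i$ be the
associated partition of $V$. The function
$\psi(y) := \norm{y} + 1/d_{\E \setminus V}(y)$ is continuous, definable, and
proper on $V$. Apply (H) to $\psi$ and the sets $Y_i$. For large $c$, and with
$\Lambda := \{\psi = c\}$, this gives a definable homeomorphism
$H : \Lambda \times [0,1) \to \{\psi \ge c\}$ such that
$H(\lambda,0) = \lambda$ and every path $H(\lambda,\cdot)$ lies in one $Y_i$. On
the compact set $\{\psi \le c\}$, a close polynomial approximation $g$ of
$\rho_0$ has its graph in $Z$. By Lemma~\ref{lem:Lifting}, $g$ extends from that
set to a continuous definable map on $V$ with graph in $Z$. Set
$\rho_1 := \nu \circ g : V \to C$.

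Second, $\rho_1$ is smoothed. Choose $\epsilon \in (0,1)$ such that
$(1+\epsilon)K_1 + \epsilon K_0 \le K$. The function
$\delta := \epsilon\min\{d_C, a-d_C\}$ is a gauge on $V$. Since $\rho_0$ maps
into $C$, it holds that $d_C \le K_0 d_C^\theta$ on $V$. Thus, for all $y \in V$
and $z \in B[y,\delta(y)]$,
\begin{align}
\norm{\rho_1(z)-y}
&\le K_1\big((1+\epsilon)d_C(y)\big)^\theta + \epsilon\,d_C(y) \nonumber\\
&\le K d_C(y)^\theta.
\label{eq:Oscillation}
\end{align}
Let $h$ be given by Theorem~\ref{thm:Smoothing} for $\rho_1$ and $\delta$.
Define $\rho$ as $\rho_1 \circ h$ on $V$ and as the identity on $C$. By
\eqref{eq:Oscillation}, inequality \eqref{eq:Accuracy} holds on $C_a$, and
$\norm{D^j\rho}$ is at most a constant times $d_C^\theta\,\delta^{-j}$ on $V$.
Choose $\kappa \in (0,\frac12]$, with $(1+\kappa)b < a$ if $a$ is finite. On
$C_{(1+\kappa)b} \setminus C$, the ratio $\delta/d_C$ is bounded away from zero,
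so \eqref{eq:Derivatives} holds there.

It remains to prove \eqref{eq:Holder}. Let $y,z \in C_b$ and
$s := \norm{y-z} > 0$. If $s \le \kappa\,d_C(y)$, then
$s \le d_C < (1+\kappa)b$ on the segment $[y,z]$, and \eqref{eq:Derivatives}
gives $\norm{\rho(y)-\rho(z)} \le Ls^\theta$. Otherwise, $d_C(y)$ and $d_C(z)$
are at most $(1+1/\kappa)s$, and \eqref{eq:Accuracy} gives
$\norm{\rho(y)-\rho(z)} \le s + 2K(1+1/\kappa)s^\theta$.
\hfill$\qed$
\end{pf}

\begin{thm}
\label{thm:Characterization}
If $C$ is definable, then the following statements are equivalent.
\begin{itemize}
\item[(i)] $C$ is \emph{linearly locally contractible}: there exist $M \ge 1$
and $a > 0$ such that, for all $x \in C$ and $s \in (0,a)$, the set
$C \cap B[x,s]$ can be continuously contracted to a point within
$C \cap B[x,Ms]$.
\item[(ii)] For some $a > 0$, there is a continuous quasi-projection
$C_a \to C$.
\item[(iii)] For some $a > 0$, there is a Lipschitz neighborhood retraction
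$C_a \to C$.
\end{itemize}
They remain equivalent if $a = \infty$ is required in all three.
\end{thm}

\begin{pf}
Theorem~\ref{thm:Upgrade} shows that (ii) implies (iii). If $\rho$ is as in
(iii), with Lipschitz constant $L$, then $(z,t) \mapsto \rho((1-t)z+tx)$
contracts $C \cap B[x,s]$ within $C \cap B[x,Ls]$, which gives (i).

That (i) implies (ii) is the classical extension over skeleta. Triangulate
$\E \setminus C$ by (W) with $\delta := d_C/2$. Write
$d_\sigma := \max_\sigma d_C$, so that $\diam\sigma \le d_\sigma \le 2d_C(y)$
for all $y \in \sigma$. Let $M_0 := 1$ and $M_j := M(M_{j-1}+2)+2$, and consider
the subcomplex of all $\sigma$ such that $M_n d_\sigma < a$. A map $\rho$ into
$C$ is constructed on it so that $\norm{\rho(y)-y} \le M_j d_\sigma$ on every
$j$-simplex $\sigma$. Send each vertex to a nearest point of $C$. If $\rho$ is
defined on the boundary of a $j$-simplex $\sigma$ with vertex $v$, then
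\begin{equation*}
\rho(\partial\sigma) \subseteq C \cap B[\rho(v),(M_{j-1}+2)d_\sigma].
\end{equation*}
By (i), $\rho$ extends to $\sigma$ with values in the part of $C$ lying in the
concentric ball that is $M$ times larger, which gives the required bound.
Extended by the identity on $C$, the map $\rho$ is a continuous quasi-projection
with constant $2M_n$ on $C_{a/(2M_n)}$.

All three arguments preserve $a = \infty$.
\hfill$\qed$
\end{pf}

Definability cannot be dropped. The von Koch curve has a parametrization
$\gamma$ for which $\norm{\gamma(s)-\gamma(t)}$ is comparable to
$|s-t|^{\ln 3/\ln 4}$. It therefore satisfies (i), and thus (ii), since that
implication does not use definability. It violates (iii) because it contains no
nonconstant rectifiable path.

A \emph{first-order retraction} on $C$ is a map $R$ that assigns a point of $C$
to every $x \in C$ and $v \in T_C(x)$, with $R(x,tv) = x+tv+o(t)$ as
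$t \to 0^+$ \citep{HU}. \citet{SU} also require continuity in $t$. The next
result provides Lipschitz continuity in both arguments.

\begin{cor}
\label{cor:FirstOrder}
Let $C$ be definable and have a continuous quasi-projection with constant $K_0$
on $C_a$. For every $K > K_0$, there are $b > 0$ and a first-order retraction
$R$ on $C$ that is Lipschitz in $(x,v)$ and satisfies
$\norm{R(x,v)-(x+v)} \le K d_C(x+v)$ whenever $\norm{v} \le b/2$. If
$a = \infty$, one can take $b = \infty$.
\end{cor}

\begin{pf}
Let $\rho$ be given by Theorem~\ref{thm:Upgrade} with $\theta = 1$, and let $P$
be the projection onto $B[0,b/2]$, or the identity if $b = \infty$. Set
$R(x,v) := \rho(x+P(v))$ and use \eqref{eq:Derivable}.
\hfill$\qed$
\end{pf}

Condition (ii) is often supplied by a convergent iteration. For example, let
$f : \E \to \R$ be definable with an $L$-Lipschitz gradient, with minimum value
$0$ attained exactly on $C$, and satisfying the Polyak--\L{}ojasiewicz
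inequality $\norm{\nabla f}^2 \ge 2\mu f$ with $\mu \in (0,L]$. Gradient descent
with step size $1/L$ satisfies
\begin{equation*}
\norm{y_{i+1}-y_i}^2 \le \tfrac{2}{L}f(y_i) \le (1-\mu/L)^i\,d_C(y_0)^2.
\end{equation*}
Its limit map is thus a continuous quasi-projection on $\E$. By
Theorem~\ref{thm:Characterization}, the set of minimizers of $f$ is a Lipschitz
retract of $\E$.

\section{Optimal retractions on compact semialgebraic sets}
\label{sec:Best}
When the conditions of Theorem~\ref{thm:Characterization} fail, as they do at a
cusp, continuity forces a loss of accuracy. This section shows that a single
rational number measures both that loss and the attainable regularity.

\begin{thm}
\label{thm:Best}
Let $C$ be compact and semialgebraic. There exist a rational number
$\theta \in (0,1]$ and $K_* > 0$ such that the following statements hold.
\begin{itemize}
\item[(a)] Every neighborhood retraction $\rho$ onto $C$ satisfies
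\begin{equation*}
\liminf_{s \to 0^+}\ s^{-\theta} \max_{d_C(y) = s}\norm{\rho(y)-y} \ge K_*,
\end{equation*}
and none is H\"older with an exponent in $(\theta,1]$.
\item[(b)] For every $K > K_*$, some neighborhood retraction onto $C$ satisfies
\eqref{eq:Accuracy}--\eqref{eq:Derivatives} and is H\"older with exponent
$\theta$.
\end{itemize}
\end{thm}

\begin{pf}
Work in the semialgebraic structure. For $s > 0$, let
$\Lambda_s := \{d_C = s\}$, which is nonempty and compact, and define
\begin{equation*}
\omega(s) := \inf_g \max_{y \in \Lambda_s}\norm{g(y)-y},
\end{equation*}
where $g$ ranges over all continuous maps $\Lambda_s \to C$. The main point is
that $\omega$ is semialgebraic. Consider
\begin{align*}
Y &:= \{(s,\eta,y) \mid s > 0,\ \eta > 0,\ y \in \Lambda_s\},\\
Z &:= \{(s,\eta,y,z) \in Y \times O \mid \norm{\nu(z)-y} < \eta\}.
\end{align*}
Then $\omega(s) < \eta$ if and only if $Z \to Y$ has a continuous section over
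$\{(s,\eta)\} \times \Lambda_s$. Since $Z$ is relatively open, the section can
then be taken polynomial. Let $(Y_i)_i$ be as in Lemma~\ref{lem:Lifting}, and
apply (H) to the projection $Y \to (0,\infty)^2$ and the sets $Y_i$. Any two
points of one piece of the resulting partition are the values at $0$ and
$\frac12$ of a continuous semialgebraic path from $[0,1)$ to that piece. The
trivialization along this path is a map $H$ as in Lemma~\ref{lem:Lifting}. So a
section over the first point yields a section over the second. Therefore,
$\{(s,\eta) \mid \omega(s) < \eta\}$ is a union of pieces, and $\omega$ is
semialgebraic.

Clearly $\omega(s) \ge s$, and the choice $g := \nu$ shows that
$\omega(s) \to 0$ as $s \to 0^+$. The Puiseux expansion of $\omega$ thus gives
$\omega(s) = (K_*+o(1))s^\theta$ with $K_* > 0$ and $\theta \in (0,1]$ rational.
This proves the inequality in (a). If $\rho$ is H\"older with exponent
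$\theta' \le 1$, then comparing $y$ with a nearest point of $C$ gives
$\omega(s) = O(s^{\theta'})$. Hence $\theta' \le \theta$.

To prove (b), let $K_1 \in (K_*,K)$, define $Z$ by \eqref{eq:Z} with
$V := \E \setminus C$, and let $(Y_i)_i$ be the associated partition of $V$.
Apply (H) to $d_C|_V$ and the sets $Y_i$. For small $a > 0$, this gives a
semialgebraic homeomorphism $H : \Lambda_a \times [0,1) \to \{0 < d_C \le a\}$
with $H(\lambda,0) = \lambda$ that satisfies the hypothesis of
Lemma~\ref{lem:Lifting}. For small $a$, it also holds that
$\omega(a) < K_1a^\theta$, so $Z$ has a polynomial section over $\Lambda_a$.
Extend it by the lemma, compose with $\nu$, and use the identity on $C$. The
result is a continuous map $C_a \to C$ with error at most $K_1d_C^\theta$, and
Theorem~\ref{thm:Upgrade} applies.
\hfill$\qed$
\end{pf}

\section{Retractions on sets of low-rank tensors}
\label{sec:Tensors}
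This section returns to the sets that motivated \citet{O}. On the determinantal
variety and on tree formats, the discontinuity is a defect of the projection.
On formats with a cycle, it can be a defect of the set.

Let $G$ be a finite connected simple graph with a dimension $m_v \ge 1$ at every
vertex and a bond dimension $r_e \ge 1$ on every edge. Place at each vertex $v$
a real tensor with one index of size $m_v$ and one index of size $r_e$ for each
incident edge $e$, and contract along all edges. Let
$C(G,m,r) \subseteq \bigotimes_v \R^{m_v}$ be the closure of the set of tensors
so obtained. It is semialgebraic. Taking the closure is necessary in general
when $G$ has a cycle \citep{LQY}; Theorem~\ref{thm:Networks} shows that it does
not suffice to make approximation stable. If $G$ is a tree, then $C(G,m,r)$
consists of the tensors $Y$ whose unfolding $Y^{(e)}$ across every edge $e$ has
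rank at most $r_e$ \citep{YL}. This covers the determinantal variety and the
Tucker, tensor-train, and hierarchical formats.

Part~(a) below is included for contrast. It combines the shrinkage step of
\citet{Li} with the soft thresholding of \citet{BS}.

\begin{thm}
\label{thm:Networks}
\begin{itemize}
\item[(a)] If $G$ is a tree, then $C(G,m,r)$ has a Lipschitz quasi-projection on
the whole space with constant $\sum_e\sqrt{r_e+1}$.
\item[(b)] If $G$ has a cycle, then there are bond dimensions $r_e \le 4$ such
that, whenever all $m_v \ge 6$, the set $C(G,m,r)$ has no continuous
quasi-projection, with any constant and on any tube.
\end{itemize}
\end{thm}

\begin{pf}
Write $C := C(G,m,r)$.

(a) Let $S_e$ replace every singular value $\sigma_i$ of $Y^{(e)}$ with
$\max\{\sigma_i-\sigma_{r_e+1},0\}$, the singular values being padded with
zeros. This map is Lipschitz, because soft thresholding is nonexpansive in the
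matrix and Lipschitz in the threshold. It brings the rank across $e$ to at most
$r_e$, and
\begin{equation*}
\norm{S_e(Y)-Y}^2 = r_e\sigma_{r_e+1}^2 + \sum_{i > r_e}\sigma_i^2
\le (r_e+1)\sum_{i > r_e}\sigma_i^2.
\end{equation*}
The last sum is at most $d_C(Y)^2$. Moreover, $S_e(Y)$ is obtained from $Y$ by
applying a matrix of spectral norm at most $1$ to the indices on one side of
$e$, and either side may be used. For every other edge $e'$, one side of $e$ is
contained in one side of $e'$. Hence $S_e$ increases no singular value across
any edge. The composition of all the maps $S_e$ therefore has the required
properties.

(b) Fix a cycle and a vertex $v_0$ on it. Take $r_e := 2$ on the two cycle edges
at $v_0$, $r_e := 4$ on the other cycle edges, and $r_e := 1$ elsewhere. Assume
that a continuous quasi-projection exists. By Theorem~\ref{thm:Upgrade}, there
is an $L$-Lipschitz neighborhood retraction $\rho$. Restricting the ranges of
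the indices is an orthogonal projection that maps the format onto a smaller one.
After composing $\rho$ with it, one may assume that $m_{v_0} = 2$, that
$m_v = 6$ at the two neighbors of $v_0$ on the cycle, and that $m_v = 1$
elsewhere. Tensors are then $6 \times 6$ pencils $T(t) = T_0+tT_1$, and $C$ is
the closure of the set of pencils
\begin{equation}
\label{eq:Ring}
T(t) = P\,(A(t) \otimes I_4)\,Q,
\end{equation}
where $P \in \R^{6 \times 8}$, $Q \in \R^{8 \times 6}$, and $A$ is a
$2 \times 2$ pencil.

\emph{Step 1: tangent cones are $L$-Lipschitz retracts.}
Let $X \in C$. The maps $E \mapsto (\rho(X+\epsilon E)-X)/\epsilon$ are
$L$-Lipschitz and fix $0$. Along some sequence $\epsilon \to 0^+$, they converge
locally uniformly to an $L$-Lipschitz map from $\E$ to $T_C(X)$. By
\eqref{eq:Derivable}, this map fixes every point of $T_C(X)$.

\emph{Step 2: a family of tangent cones.}
For $s \in (0,1)$, let
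\begin{equation*}
X(t) := (tI_3-B) \otimes I_2, \qquad
B := \begin{bmatrix} 0&1&0\\ s^2&0&0\\ 0&0&1 \end{bmatrix}.
\end{equation*}
The eigenvalues of $B$ are $t_1 = s$, $t_2 = -s$, and $t_3 = 1$. Right and left
eigenvectors are $x_i = (1,t_i,0)$ and $y_i = (t_i,1,0)$ for $i \le 2$, and
$x_3 = y_3 = (0,0,1)$. For real $(T,t)$ near $(X,t_i)$, the condition
$\rank T(t) \le 4$ is the vanishing of a $2 \times 2$ Schur complement, whose
differential at $(X,t_i)$ is
\begin{equation*}
(E,\dot{t}) \mapsto
(y_i \otimes I_2)^\top E(t_i)(x_i \otimes I_2) + \dot{t}\,(y_i^\top x_i)I_2.
\end{equation*}
Since $y_i^\top x_i \ne 0$, the vanishing of its trace determines $t$ as a
smooth function of $T$. Its traceless part then becomes a smooth function
$F_i(T)$, which vanishes exactly when $\rank T(t) \le 4$ for some real $t$ near
$t_i$. The differential $\ell_i := DF_i(X)$ maps $E$ to the traceless part of
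$(y_i \otimes I_2)^\top E(t_i)(x_i \otimes I_2)$. As $y_i^\top x_j = 0$ for
$i \ne j$, the constant pencils $x_jy_j^\top \otimes D$, with
$D \in \R^{2 \times 2}$, show that $(\ell_1,\ell_2,\ell_3)$ is onto the triples
of traceless matrices.

Near $X$, a pencil $T$ lies in $C$ if and only if at least two of the $F_i(T)$
vanish. Indeed, a pencil of rank at most $4$ at two distinct real points has the
form \eqref{eq:Ring} with $A$ diagonal, by linear interpolation. Conversely, by
density and continuity, it suffices to consider pencils \eqref{eq:Ring} for
which $\det A(t)$ has two distinct complex roots. At these roots,
$\rank T(t) \le 4$, so they are multiple roots of $\det T(t)$. For $T$ near $X$,
the six roots of $\det T(t)$ lie two by two in small discs centered at the
$t_i$. Each of the two multiple roots is thus the only root in its disc, and
hence is real. So two of the $F_i(T)$ vanish.

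Since $(F_1,F_2,F_3)$ is a submersion at $X$, it follows that
\begin{equation*}
T_C(X) = V_{12} \cup V_{13} \cup V_{23}, \qquad
V_{ij} := \ker\ell_i \cap \ker\ell_j.
\end{equation*}
Any two of these subspaces intersect in the strictly smaller subspace
$V_0 := \ker(\ell_1,\ell_2,\ell_3)$.

\emph{Step 3: two branches collapse.}
View pencils as $3 \times 3$ arrays of $2 \times 2$ blocks. As $s \to 0$, both
$\ell_1$ and $\ell_2$ tend to the map $\ell_0$ that returns the traceless part
of block $(2,1)$ of $E(0)$. The map $\ell_3$ returns that of block $(3,3)$ of
$E(1)$. Since $(\ell_0,\ell_3)$ is onto, $V_{13}$ and $V_{23}$ tend to the same
subspace. Choose a unit vector $E \in V_{13}$ orthogonal to $V_0$, and let $E'$
be its projection onto $V_{23}$. Then $\norm{E-E'} \to 0$. The map from Step~1
sends the segment $[E,E']$ to a path from $E$ to $E'$ in $T_C(X)$, of length at
most $L\norm{E-E'}$. This path must meet $V_0$, so its length is at least $1$.
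This is a contradiction for small $s$.
\hfill$\qed$
\end{pf}

For the canonical format, Lipschitz continuity is impossible even if
quasi-optimality is given up.

\begin{prop}
\label{prop:BorderRank}
Let $r \ge 2$, and let $C$ be the closure of the set of tensors of rank at most
$r$ in $\R^{m_1} \otimes \dots \otimes \R^{m_d}$, where $d \ge 3$, $m_1 \ge 2$,
and $m_2,m_3 \ge r$. Then $C$ has no locally Lipschitz first-order retraction
and no continuous quasi-projection.
\end{prop}

\begin{pf}
By Corollary~\ref{cor:FirstOrder}, it suffices to prove the first claim. Let
$\Pi$ be the coordinate projection onto the space $\E'$ of
$2 \times r \times r$ tensors, viewed as pencils, and let $C'$ be the
corresponding set in $\E'$. Then $C' \subseteq C$ and $\Pi(C) = C'$. A pencil
has tensor rank at most $r$ if and only if it equals $PD(t)Q$ with $P$ and $Q$
real square matrices and $D$ a real diagonal pencil. Thus, $T \in C'$ if
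$\det T(t)$ has $r$ simple real roots. By Hurwitz's theorem, $T \notin C'$ if
$\det T(t)$ is a nonzero polynomial with a nonreal root.

Let $X(t) := \diag(t-r+2,\dots,t-1,t,0)$. For $E \in \E'$,
\begin{equation*}
\lim_{s \to 0} s^{-1}\det(X(t)+sE(t)) = E_{rr}(t)\prod_{i=0}^{r-2}(t-i).
\end{equation*}
For a dense set of directions $E$, the limit has $r$ simple real roots, and then
$X+sE \in C'$ for small $s$. Hence $T_{C'}(X) = \E'$. However, $X$ is not
interior to $C'$ in $\E'$. Indeed, replacing its last block $\diag(t,0)$ with
$\left[\begin{smallmatrix} t & s\\ -s & st \end{smallmatrix}\right]$ creates the
factor $s(t^2+s)$ in the determinant, which has nonreal roots for all $s > 0$.

Let $R$ be a locally Lipschitz first-order retraction. For small $s > 0$, the
maps $E \mapsto (\Pi(R(X,sE))-X)/s$ have a common Lipschitz constant on the unit
ball of $\E'$. They converge pointwise to the identity, hence uniformly. By
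Brouwer's theorem, their images contain a neighborhood of $0$ for small $s$.
Thus, $X$ is interior to $C'$, a contradiction.
\hfill$\qed$
\end{pf}

\section{Conclusion}
\label{sec:Conclusion}
On a closed semialgebraic set, continuity may cost accuracy, but passing from
continuity to Lipschitz or H\"older continuity costs almost nothing more
(Theorem~\ref{thm:Upgrade}). This characterizes the Lipschitz neighborhood
retracts (Theorem~\ref{thm:Characterization}) and yields a retraction with the
optimal exponent on every compact semialgebraic set (Theorem~\ref{thm:Best}).
Among low-rank formats, trees have Lipschitz quasi-projections, whereas cycles
and border rank can rule out continuous ones (Theorem~\ref{thm:Networks} and
Proposition~\ref{prop:BorderRank}).

The general results are existence theorems. The constant in
Theorem~\ref{thm:Smoothing} is not explicit, and the retractions built from it
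involve infinitely many simplices. They are not claimed to be semialgebraic or
cheap to evaluate.

\end{document}
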